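**UNIVERSALITY AND UNDECIDABILITY OF B-STATIONARITY FOR NONSMOOTH EVOLUTIONS: APPLICATION TO VISCOUS VARIATIONAL INEQUALITIES WITH FINITELY MANY ACTUATORS**

Claude

*Autonomous unpublished manuscript*

**Abstract.** For viscous evolutionary variational inequalities (EVIs), Bouligand (B-) stationarity is known to be equivalent to an explicit multiplier system under density conditions on the controls. We determine how complicated B-stationarity can be without these conditions. For each $k$ and each rational final time, we construct one finite-dimensional viscous EVI with rational coefficients, a strictly convex quadratic energy, and a single scalar load. For this system, consider the parameters in a rational affine family of tracking targets at which the zero load is B-stationary. A compact subset of $\mathbb R^k$ arises in this way if and only if it is convex and its complement is an algorithmically enumerable union of open rational boxes. Consequently, B-stationarity is undecidable, admits no complete system of finite checkable certificates, and can be lost at a noncomputable parameter value. All these sets also occur for the viscous two-field gradient damage model with rational constants, on any bounded Lipschitz domain in two or three dimensions, when the loads take values in a suitably constructed finite-dimensional space.

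**Key words.** nonsmooth optimal control, B-stationarity, strong stationarity, constraint qualification, viscous evolutionary variational inequality, damage evolution, undecidability

**AMS subject classifications.** 49K21, 49J40, 49J52, 03D35, 03D78

## 1. Introduction.

We study first-order optimality for the control problem

$$
(*)\qquad
\begin{aligned}
&\min_{\ell\in L^2(0,T)}\quad \frac12\int_0^T |y(t)-y_d|_2^2+\ell(t)^2\,dt\\
&\quad\text{s.t.}\quad \dot y(t)=\max\big(b\,\ell(t)-Hy(t),0\big)\quad\text{a.e. in }(0,T),\qquad y(0)=0,
\end{aligned}
$$

and for its counterpart in continuum damage mechanics. Here $H\in\mathbb Q^{N\times N}$ is symmetric positive definite, $b\in\mathbb Q^N$, the target $y_d\in\mathbb R^N$ is constant in time, and the maximum acts componentwise. The state equation is a viscous EVI. A control is *B-stationary* if the directional derivative of the reduced objective at that control is nonnegative in every direction.

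A central aim of nonsmooth optimal control is to replace this primal condition by an equivalent one that can be checked. Strong stationarity systems achieve this when the controls are sufficiently rich. They are available for the obstacle problem [13], static plasticity with an additional control [10], nonsmooth semilinear equations [7, 12], and the scalar stop operator [6]. Betz [2] obtained such a system for coupled equations $\dot y=f(\Phi(y,u))$, $\Psi(y,u)=\ell$, and applied it to viscous damage; see also [3, 8] for later developments. Her theorem uses two density hypotheses. The control space has to be dense in the target space of $\Psi$ [2, Assumption 2.1.1], and $\partial_u\Phi$ has to have dense range [2, Assumption 2.6]. The first fails for a body loaded through finitely many actuators. The second fails in $(*)$ whenever $N>1$.

One may ask whether some other verifiable condition, possibly much more complicated, takes over in these cases. For finite-dimensional piecewise linear problems the answer is yes, since finitely many linear programs decide B-stationarity; cf. [14, 15]. This covers every explicit Euler discretization of $(*)$. We prove that in continuous time the answer is no, whichever of the two density hypotheses is dropped.

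Undecidability is familiar for reachability and stability over unbounded time [1, 4, 16]. Over bounded time it is known for certain hybrid automata [5]. In $(*)$ the horizon is fixed, the vector field is globally Lipschitz continuous, and there are no resets, state constraints, or endpoint conditions. To our knowledge, no undecidability or universality theorem for B-stationarity was known in this setting. The closest precedent for our method is the work of Hatami and Norine [9] on graph homomorphism inequalities. From it we take the idea of encoding Diophantine unknowns by their reciprocals and compensating the loss of stability near zero by a factor that vanishes to high order.

The results are arranged as follows. In section 2, we construct a nonsmooth ODE with several controls whose first-order inequality describes a universal compact convex set. The main tool is an oscillator that detects integers with a polynomial stability estimate.

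In section 3, we give this ODE a convex energy and reduce the controls to one scalar load. This yields the main result, Theorem 3.5. For each $k$ there is one pair $(H,b)$ whose compact stationarity regions at $\ell=0$, along rational affine families of targets, are *exactly* the effectively closed compact convex subsets of $\mathbb R^k$. Undecidability, the absence of certificates, and a noncomputable optimality threshold follow.

Section 4 realizes all these sets in the damage model of [2] with rational constants. The state equation is unchanged. Only the space of load profiles is restricted, to a finite-dimensional space of piecewise polynomials.

These are worst-case results. The dimension $N$ and the number of actuators in section 4 are large, and we do not estimate them. The reference control is one at which every kink is active.

**Notation.** The final time $T>0$ is rational and $\mathbb N=\{1,2,\dots\}$. We write $|\cdot|$ for the $\ell^1$-norm, $|\cdot|_2$ for the Euclidean norm, $\xi_+=\max(\xi,0)$ componentwise, and $\mathbf 1=(1,\dots,1)^\top$. An affine map is *rational* if its coefficients are rational. A vector $q\in\mathbb Z^{1+k}$ is identified with the function $q(\theta)=q_0+\sum_iq_i\theta_i$, and for $E\subset\mathbb Z^{1+k}$ we put
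$$E^+:=\{\theta\in\mathbb R^k:q(\theta)\ge0\ \ \forall q\in E\}.$$
A set is *recursively enumerable* (r.e.) if an algorithm lists its elements. A real number is *computable* if an algorithm approximates it to any requested accuracy. Generic constants are denoted by $C$.

## 2. Universality of first-order inequalities for nonsmooth ODEs.

In this section we consider
$$\dot z=(Az+Bv)_+\quad\text{a.e. in }(0,T),\qquad z(0)=0, \tag{2.1}$$
with $A\in\mathbb Q^{n\times n}$ and $B\in\mathbb Q^{n\times m}$. Each $v\in L^2(0,T;\mathbb R^m)$ determines a unique solution $z_v$. The map $v\mapsto z_v$ is positively homogeneous, and it is Lipschitz continuous from $L^1$ to $C([0,T];\mathbb R^n)$. We begin with the class of sets to be realized.

**Definition 2.1.** A set $\mathcal C\subset\mathbb R^k$ is *effectively closed* if an algorithm lists open boxes with rational vertices whose union is $\mathbb R^k\setminus\mathcal C$. A *description* of a compact set of this kind consists of such an algorithm and an $R\in\mathbb N$ with $\mathcal C\subset[-R,R]^k$.

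**Lemma 2.2** (a universal convex set). *For each $k\in\mathbb N$ there is an r.e. set $E\subset\mathbb Z^{k+3}$, closed under multiplication by positive integers, such that $\mathcal U:=E^+\subset[-1,1]^{k+2}$ has the following property. Every effectively closed compact convex set $\mathcal C\subset\mathbb R^k$ equals $\iota^{-1}(\mathcal U)$ for a rational affine map $\iota$ that can be computed from a description of $\mathcal C$.*

*Proof.* Let $E_1,E_2,\dots$ be the r.e. subsets of $\mathbb Z^{1+k}$, numbered by the programs that list them. Write points of $\mathbb R^{k+2}$ as $(\theta,\zeta_1,\zeta_2)$. Let $E$ consist of the positive integer multiples of the functions $1\pm\theta_l$, $1\pm\zeta_l$, and
$$q(\theta)+|q|\,(i+1)^2\big(i^2\zeta_2-2i\zeta_1+1\big),\qquad i\in\mathbb N,\quad q\in E_i. \tag{2.2}$$
At $\zeta=(1/j,1/j^2)$ the last factor equals $(i/j-1)^2$. This vanishes for $i=j$ and is at least $(i+1)^{-2}$ otherwise. Since $|q(\theta)|\le|q|$ on $[-1,1]^k$, the fiber of $\mathcal U$ over this $\zeta$ is $E_j^+\cap[-1,1]^k$.

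Given a description of $\mathcal C$, let $F$ be the set of $q\in\mathbb Z^{1+k}$ that are strictly positive on $R^{-1}\mathcal C$. By compactness, $q\in F$ if and only if the polytope $[-1,1]^k\cap\{q\le0\}$ is covered by finitely many of the listed boxes, rescaled by $R^{-1}$. For a given finite family of boxes this is a decidable statement about rational linear inequalities. Hence $F=E_j$ for an index $j$ that can be computed from the description. Strict separation gives $F^+=R^{-1}\mathcal C$. Take $\iota(\theta)=(\theta/R,1/j,1/j^2)$. ∎

From now on $k$ and $\mathcal U$ are fixed, and $\vartheta$ denotes a point of $\mathbb R^{k+2}$. Constants in estimates for $\vartheta\in\mathcal U$ are independent of $\vartheta$, because $\mathcal U$ is bounded.

**Definition 2.3.** Let $c:\mathbb R^{k+2}\to\mathbb R^n$ be rational affine. The triple $(A,B,c)$ *represents* $\mathcal U$ if
$$\vartheta\in\mathcal U\quad\Longleftrightarrow\quad\int_0^Tc(\vartheta)\cdot z_v\,dt\ge0\quad\forall v\in L^2(0,T;\mathbb R^m).$$

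Our goal is to construct such a triple. The first step turns membership in $\mathcal U$ into a polynomial inequality.

**Lemma 2.4.** *There are $p\in\mathbb N$, $C_1>0$, and a polynomial $g_\vartheta(s)$ in $s\in\mathbb R^p$ with the following properties. It is divisible by $(s_1\cdots s_p)^2$, its coefficients are rational affine functions of $\vartheta$, and:*

1. *If $\vartheta\notin\mathcal U$, then $g_\vartheta(1/\nu_1,\dots,1/\nu_p)<0$ for some $\nu\in\mathbb N^p$.*
2. *If $\vartheta\in\mathcal U$, then*
$$g_\vartheta(s)\ge-C_1\sum_{j=1}^ps_j^4\operatorname{dist}(1/s_j,\mathbb N)^2\qquad\forall s\in(0,1]^p. \tag{2.3}$$

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [11], every r.e. subset of $\mathbb N^l$ is a coordinate projection of the zero set in $\mathbb N^p$ of an integer polynomial, for some $p$. We apply this to the set of pairs $(\nu',\nu'')\in\mathbb N^{k+3}\times\mathbb N^{k+3}$ with $\nu'-\nu''\in E$. We obtain an integer polynomial $P$ in $\nu=(\nu',\nu'',\nu''')$ such that
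$$E=\{q_\nu:\nu\in\mathbb N^p,\ P(\nu)=0\},\qquad q_\nu:=\nu'-\nu''.$$
Define
$$G_\vartheta(\nu):=1+q_\nu(\vartheta)+(\nu_1+\dots+\nu_p)P(\nu)^2.$$
Let $D\in\mathbb N$ bound the degree of $G_\vartheta$ in $\nu$, and set
$$g_\vartheta(s):=(s_1\cdots s_p)^{2D+4}\,G_\vartheta(1/s_1,\dots,1/s_p).$$

If $\vartheta\notin\mathcal U$, then $q(\vartheta)<-1$ for some $q\in E$, since $E$ is closed under positive integer multiples. This proves the first assertion.

If $\vartheta\in\mathcal U$, then $G_\vartheta\ge1$ on $\mathbb N^p$. Indeed, $q_\nu(\vartheta)\ge0$ when $P(\nu)=0$. Otherwise $P(\nu)^2\ge1$, while $|q_\nu(\vartheta)|\le|\nu|$.

Now fix $s\in(0,1]^p$. Put $\mu=\min_js_j$ and $\xi=(1/s_j)_j$, and let $\nu\in\mathbb N^p$ be a nearest point to $\xi$. Both points lie in $[1,2/\mu]^p$, where $|\nabla G_\vartheta|_2\le2C\mu^{-D}$. Therefore
$$G_\vartheta(\xi)\ge1-2C\mu^{-D}|\xi-\nu|_2\ge-C^2\mu^{-2D}|\xi-\nu|_2^2.$$
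Since $s_1\cdots s_p\le\mu\le s_j$, this gives (2.3). ∎

The right-hand side of (2.3) will be controlled by a piecewise linear running cost. For $a,w\in\mathbb R^2$ and $s,\rho,\tau\in\mathbb R$, set
$$
\begin{aligned}
\Theta(a,w,s,\rho,\tau):={}&\big||a|-s\big|+\big(|a_2|-|4\tau-2\rho|\big)_+\\
&+\min_{\sigma\in\{-1,1\}^2}\Big\{(-\sigma_1a_1)_++(-\sigma_2a_2)_++|w_1+4\sigma_2\rho|+|w_2-4\sigma_1\rho|\Big\}.
\end{aligned}
$$
This function is nonnegative, globally Lipschitz continuous, and positively homogeneous. With $w=\dot a$, $\rho=1$, and $\tau=t$, it asks $a$ to run around the square $\{|a|=s\}$ at a fixed speed and to meet the horizontal axis at time $1/2$.

**Lemma 2.5** (detection of integers). *For $s\in(0,1]$ and $a\in H^1(0,1;\mathbb R^2)$ with $a(0)=(s,0)$, put*
$$\Pi_s(a):=\int_0^1(1-t)\,\Theta(a,\dot a,s,1,t)\,dt.$$
*Then*
$$s^4\operatorname{dist}(1/s,\mathbb N)^2\le5000\,\Pi_s(a). \tag{2.4}$$
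*If $1/s\in\mathbb N$, then $\Pi_s(a)=0$ for some such $a$.*

*Proof.* For the last assertion, let $a$ run counterclockwise around $\{|a|=s\}$, spending time $s/4$ on each edge. At time $1/2$ it has traversed $2/s$ edges, which is an even number. Thus $a_2(1/2)=0$, so $|a_2(t)|\le|4t-2|$ and the integrand vanishes a.e.

To prove (2.4), abbreviate $\Theta(t)=\Theta(a(t),\dot a(t),s,1,t)$. Since $\int_0^{1/2}\Theta\le2\Pi_s(a)$, it suffices to show
$$\operatorname{dist}(1/s,\mathbb N)\le50\sqrt\delta/s^2\qquad\text{whenever }\delta>\int_0^{1/2}\Theta\,dt. \tag{2.5}$$
The left-hand side is at most $1/2$, so we may assume $\sqrt\delta\le s/20$.

For every $t\in[0,1/2]$ there is a $t'\in[0,1/2]$ with $|t-t'|\le\sqrt\delta$ and $\Theta(t')\le\sqrt\delta$. From $|\dot a|\le8+\Theta$ we get $|a(t)-a(t')|\le9\sqrt\delta$. The first two terms of $\Theta$ then yield
$$\big||a(t)|-s\big|\le10\sqrt\delta\le s/2\quad\text{on }[0,1/2],\qquad|a_2(1/2)|\le14\sqrt\delta. \tag{2.6}$$
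For a minimizing $\sigma$ in the definition of $\Theta$, write
$$a_1\dot a_2-a_2\dot a_1=4(\sigma_1a_1+\sigma_2a_2)+a_1(\dot a_2-4\sigma_1)-a_2(\dot a_1+4\sigma_2).$$
Using $\sigma_ia_i=|a_i|-2(-\sigma_ia_i)_+$ and $|a|\le3/2$, we find
$$\big|a_1\dot a_2-a_2\dot a_1-4|a|\big|\le8\Theta\quad\text{a.e. in }(0,1/2). \tag{2.7}$$

Define a phase on $\mathbb R^2\setminus\{0\}$, with values in $\mathbb R/4\mathbb Z$, by $a_2/|a|$ for $a_1\ge0$ and by $2-a_2/|a|$ for $a_1\le0$. It is locally Lipschitz continuous. Let $\omega:[0,1/2]\to\mathbb R$ be its continuous lift along $a$, with $\omega(0)=0$. Then
$$\dot\omega=\frac{a_1\dot a_2-a_2\dot a_1}{|a|^2}\quad\text{a.e.}$$
In the open quadrants this follows by differentiation. On the set of times at which $a$ lies on an axis, both sides vanish a.e.

By (2.6) and (2.7), $|\dot\omega-4/s|\le(80\sqrt\delta+32\Theta)/s^2$. Hence $|\omega(1/2)-2/s|\le72\sqrt\delta/s^2$. On the other hand,
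$$\operatorname{dist}(\omega(1/2),2\mathbb Z)=\frac{|a_2(1/2)|}{|a(1/2)|}\le\frac{28\sqrt\delta}{s}.$$
Thus $\operatorname{dist}(2/s,2\mathbb Z)\le100\sqrt\delta/s^2$. Since $1/s\ge1$, this proves (2.5). ∎

Next we express $g_\vartheta$ as an integral of piecewise linear functions. The polarization identity
$$s_{j_1}\cdots s_{j_e}=\frac1{e!}\sum_{I\subset\{1,\dots,e\}}(-1)^{e-|I|}\Big(\sum_{l\in I}s_{j_l}\Big)^e$$
gives, after rescaling the linear forms, a finite expansion
$$g_\vartheta(s)=\sum_i\gamma_i(\vartheta)\frac{L_i(s)^{e_i}}{e_i(e_i-1)}. \tag{2.8}$$
Here $e_i\ge2$, each $\gamma_i$ is rational affine, and each $L_i$ is a rational linear form mapping $[0,1]^p$ into $[0,1]$. Direct integration shows that, for $e\ge2$ and $\xi\in[0,1]$,
$$\frac{\xi^e}{e(e-1)}=\int_0^1(1-t)\,t^{e-2}\Big[2^{e+1}(\xi/2-t)_+-(\xi-t)_+\Big]dt. \tag{2.9}$$

For $\pi=(\rho,s)\in L^1(0,1;\mathbb R^{1+p})$, $\tau\in L^1(0,1)$, and $a=(a^1,\dots,a^p)\in H^1(0,1;\mathbb R^{2p})$ with $a(0)=0$, define
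$$
\begin{aligned}
F_\vartheta(\pi,\tau,a):={}&\sum_i\gamma_i(\vartheta)\int_0^1(1-t)\,t^{e_i-2}\Big[2^{e_i+1}\big(\tfrac12L_i(s)-\tau\big)_+-\big(L_i(s)-\tau\big)_+\Big]dt\\
&+M_1\sum_{j=1}^p\int_0^1(1-t)\,\Theta\big(a^j+(s_j,0),\dot a^j,s_j,\rho,\tau\big)\,dt,
\end{aligned}
$$
where $M_1\ge5000\,C_1$ is a fixed integer. We also put $\psi(\pi):=\sum_j[(-s_j)_++(s_j-\rho)_+]$. Its zero set is the cone $\mathcal K=\{0\le s_j\le\rho\ \forall j\}$.

**Lemma 2.6.** *Call $X=(\pi,\tau,a)\in H^1(0,1;\mathbb R^{3p+2})$ admissible if $X(0)=0$ and $\dot\tau=\rho$. There is an $M_2\in\mathbb N$ such that*
$$I_\vartheta(X):=F_\vartheta(\pi,\tau,a)+M_2\int_0^1(1-t)\big(t|\dot\pi|+\psi(\pi)\big)\,dt$$
*is nonnegative for all admissible $X$ if and only if $\vartheta\in\mathcal U$.*

*Proof.* (1) Let $\vartheta\in\mathcal U$, let $\bar\pi=(\bar\rho,\bar s)\in\mathcal K$ be constant, and put $\bar\tau(t)=\bar\rho t$. We claim that
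$$F_\vartheta(\bar\pi,\bar\tau,a)\ge0. \tag{2.10}$$
If $\bar\rho=0$, the first sum in $F_\vartheta$ vanishes and the second is nonnegative. Otherwise we may take $\bar\rho=1$ by homogeneity. By (2.8) and (2.9), the first sum is then $g_\vartheta(\bar s)$, which vanishes if some $\bar s_j$ is zero. In the remaining case,
$$F_\vartheta(\bar\pi,\bar\tau,a)=g_\vartheta(\bar s)+M_1\sum_j\Pi_{\bar s_j}\big(a^j+(\bar s_j,0)\big), \tag{2.11}$$
and (2.3)–(2.4) give (2.10).

(2) Let $X$ be admissible, and let $\Delta$ be the integral multiplying $M_2$. We have
$$\|\pi-\pi(1/2)\|_{L^1}\le\int_0^1\min(t,1-t)|\dot\pi|\,dt\le2\Delta.$$
Since $\psi$ is Lipschitz continuous, it follows that $\psi(\pi(1/2))\le C\Delta$.

In $\pi(1/2)$, replace $s$ by $s_+$ and $\rho$ by $\max(\rho,(s_1)_+,\dots,(s_p)_+)$. This produces $\bar\pi\in\mathcal K$ at distance at most $2\psi(\pi(1/2))$. Using $\dot\tau=\rho$, we obtain $\|\pi-\bar\pi\|_{L^1}+\|\tau-\bar\tau\|_{L^1}\le C\Delta$. The functional $F_\vartheta$ is Lipschitz continuous in $(\pi,\tau)\in L^1$, uniformly in $a$ and $\vartheta\in\mathcal U$. By (2.10), $I_\vartheta(X)\ge(M_2-C)\Delta\ge0$ for $M_2$ large.

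(3) Let $\vartheta\notin\mathcal U$. Take $\bar\rho=1$ and $\bar s_j=1/\nu_j$, with $\nu$ from Lemma 2.4.1. By Lemma 2.5, some $a$ makes the expression (2.11) negative. Set $\pi_\delta(t)=\min(t/\delta,1)\bar\pi$ and $\tau_\delta(t)=\int_0^t\rho_\delta$. Then $(\pi_\delta,\tau_\delta,a)$ is admissible, $\Delta=O(\delta)$, and $(\pi_\delta,\tau_\delta)\to(\bar\pi,\bar\tau)$ in $L^1$. Hence $I_\vartheta(\pi_\delta,\tau_\delta,a)<0$ for small $\delta$. ∎

**Theorem 2.7** (representation by a nonsmooth ODE). *There is a triple $(A,B,c)$ that represents $\mathcal U$.*

*Proof.* Rescaling time replaces $(A,B)$ by $(A/T,B/T)$, so we assume $T=1$. With $v=(\dot\pi,\dot a)$, the admissible functions in Lemma 2.6 are the solutions of a rational linear system $\dot X=A_0X+B_0v$, $X(0)=0$.

(1) We first remove the nested nonlinearities. Absolute values and minima can be expressed through linear operations and positive parts. Hence there are finitely many rational linear forms $\Lambda_i(X,v,u_1,\dots,u_{i-1})$ with the following property. If $\hat u$ is defined recursively by $\hat u_i=(\Lambda_i(X,v,\hat u))_+$, then
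$$I_\vartheta(X)=\int_0^1(1-t)\,\Lambda_{\vartheta,t}(X,v,\hat u)\,dt.$$
Here $\Lambda_{\vartheta,t}$ is a linear form whose coefficients are rational polynomials in $(t,\vartheta)$, affine in $\vartheta$.

We treat $u$ as an additional control. With $\Lambda_i=\Lambda_i(X,v,u)$, put
$$\mathcal N:=\sum_i\Big[u_i-(\Lambda_i)_++2(\Lambda_i-u_i)_++2(-u_i)_+\Big].$$
The $i$th summand is at least $|u_i-(\Lambda_i)_+|$, and it vanishes when $u_i=(\Lambda_i)_+$. Thus $\mathcal N=0$ at $u=\hat u$, and induction on $i$ gives $|u-\hat u|\le C\mathcal N$. Choose $M_3\in\mathbb N$ large and set
$$\tilde I_\vartheta(v,u):=\int_0^1(1-t)\big[\Lambda_{\vartheta,t}(X,v,u)+M_3\mathcal N\big]dt.$$
Then $\tilde I_\vartheta(v,u)\ge I_\vartheta(X)$ for $\vartheta\in\mathcal U$, while $\tilde I_\vartheta(v,\hat u)=I_\vartheta(X)$ for every $\vartheta$. So $\tilde I_\vartheta\ge0$ on $L^2$ if and only if $\vartheta\in\mathcal U$.

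(2) Write each coordinate occurring linearly as $\xi=\xi_+-(-\xi)_+$, and expand the time weights in powers of $1-t$. This gives a finite sum
$$\tilde I_\vartheta(v,u)=\sum_i\sum_{l=1}^{\bar l}c_{il}(\vartheta)\int_0^1\frac{(1-t)^l}{l!}\big(\Lambda_i'(X,v,u)\big)_+dt,$$
with fixed rational linear forms $\Lambda'_i$ and rational affine $c_{il}$. Consider, with zero initial values,
$$
\begin{aligned}
\dot z^\pm&=\big(\pm(A_0(z^+-z^-)+B_0v)\big)_+,\\
\dot z_{i1}&=\big(\Lambda'_i(z^+-z^-,v,u)\big)_+,\qquad\dot z_{i,l+1}=(z_{il})_+\quad(1\le l<\bar l).
\end{aligned}
$$
This system has the form (2.1), with control $(v,u)$. We have $z^+-z^-=X$ and $z_{il}\ge0$. Repeated integration gives $\tilde I_\vartheta(v,u)=\sum_{i,l}c_{il}(\vartheta)\int_0^1z_{il}\,dt$. ∎

*Remark 2.8.* The integer $\nu_j$ is stored as the number of revolutions of the $j$th oscillator. The speed stays bounded because the orbit shrinks as $\nu_j$ grows. This is how arbitrarily large integers fit into a Lipschitz system on a fixed time interval.

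## 3. Viscous EVIs with a convex energy and a single load.

Let $\mathcal R$ be the indicator function of $[0,\infty)^N$. The state equation in $(*)$ is equivalent to
$$\mathcal R(\eta)-\mathcal R(\dot y)+\dot y\cdot(\eta-\dot y)\ge(b\ell-Hy)\cdot(\eta-\dot y)\quad\forall\eta\in\mathbb R^N;\tag{EVI}$$
see [2, Thm. 3.7]. This is an irreversible viscous evolution for the energy $\frac12y\cdot Hy-\ell\,b\cdot y$. We denote its solution by $y_\ell$ and the reduced objective of $(*)$ by $j$.

**Lemma 3.1** (B-stationarity). *The control $\ell=0$ is B-stationary for $(*)$ if and only if*
$$-\int_0^Ty_d\cdot y_\ell\,dt\ge0\qquad\forall\ell\in L^2(0,T). \tag{3.1}$$
*This is also equivalent to local optimality of $0$, and to its global optimality.*

*Proof.* Since $\ell\mapsto y_\ell$ is positively homogeneous, the left-hand side of (3.1) is $j'(0;\ell)$, and
$$j(\ell)-j(0)=j'(0;\ell)+\tfrac12\int_0^T|y_\ell|_2^2+\ell^2\,dt.$$
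Thus B-stationarity implies global optimality. The other implications are immediate. ∎

We pass from (2.1) to (EVI) in two steps.

**Lemma 3.2** (symmetrization). *The set $\mathcal U$ is represented by a triple $(-H_1,B_1,c_1)$ with $H_1$ symmetric positive definite.*

*Proof.* Let $(A,B,c)$ be given by Theorem 2.7. With controls $(v,\eta)\in\mathbb R^{m+n}$ and zero initial values, consider
$$
\begin{aligned}
\dot y&=\big(A\eta+Bv+3(\eta-y)+e^+-e^-\big)_+,\\
\dot e^\pm&=\big(\pm(y-\eta)-e^\pm\big)_+.
\end{aligned}\tag{3.2}
$$
The state matrix is $-H_1$, where
$$H_1=\begin{pmatrix}3I&-I&I\\-I&I&0\\I&0&I\end{pmatrix}.$$
The quadratic form of $H_1$ is $|y|_2^2+|y-e^+|_2^2+|y+e^-|_2^2$, so $H_1$ is positive definite.

The functions $e^\pm$ are nonnegative and nondecreasing, and $\dot e^\pm\ge(\pm(y-\eta))_+-e^\pm$. With $e:=\mathbf 1\cdot(e^++e^-)$, it follows that
$$\int_0^t|y-\eta|\,dt'\le(1+T)\,e(t).$$
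Comparison with (2.1) gives $|\dot y-\dot z_v|\le C(|y-z_v|+|y-\eta|+e)$. Since $e$ is nondecreasing, Gronwall's inequality yields $|y(t)-z_v(t)|\le Ce(t)$.

Define $c_1$ through the cost $\int_0^T(c(\vartheta)\cdot y+M_4e)\,dt$. For large $M_4\in\mathbb N$ and $\vartheta\in\mathcal U$, this cost is at least $\int_0^Tc(\vartheta)\cdot z_v\,dt\ge0$. Conversely, the choice $\eta=z_v$ gives the solution $(z_v,0,0)$ of (3.2). So the cost takes a negative value whenever $\vartheta\notin\mathcal U$. ∎

The second step uses the nonsmoothness itself. A scalar load that switches rapidly between several levels can drive elements with different thresholds independently.

**Lemma 3.3** (reduction to one load). *The set $\mathcal U$ is represented by a triple $(-H,b,c_2)$ with $H\in\mathbb Q^{N\times N}$ symmetric positive definite and $b\in\{0,1\}^N$.*

*Proof.* (1) In this proof, $z_v$ and the number $m$ of controls refer to the triple of Lemma 3.2. Put $M=m+2$, $H_0=\operatorname{diag}(1,\dots,M)$, and $h^0=H_0\mathbf 1$. For $h\in\mathbb R^M$, define
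$$\Gamma(h)_{ij}:=\big(j+\tfrac12-h_i\big)_+,\qquad1\le i,j\le M.$$
The matrix $\Gamma(h^0)$ is upper triangular with diagonal entries $1/2$, hence invertible. Let $\gamma=\Gamma(h^0)\mathbf 1$, and choose $L\in\mathbb Q^{m\times M}$ of rank $m$ with $L\mathbf 1=L\gamma=0$. Set
$$H=\begin{pmatrix}H_0&-L^\top B_1^\top\\-B_1L&H_1\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad c_2=\begin{pmatrix}0\\c_1\end{pmatrix}.$$
After multiplying $L$ by a small positive rational number, $H$ is positive definite. For $y=(\zeta,z)$, the state equation reads
$$\dot\zeta=(\ell\mathbf 1-h)_+,\qquad\dot z=(B_1L\zeta-H_1z)_+,\qquad h:=H_0\zeta-L^\top B_1^\top z. \tag{3.3}$$
For every load, $z=z_{L\zeta}$. The cost is therefore nonnegative if $\vartheta\in\mathcal U$.

(2) Let $\vartheta\notin\mathcal U$. By density, there is a $v\in C_c^\infty(0,T;\mathbb R^m)$ with $\int_0^Tc_1(\vartheta)\cdot z_v\,dt<0$. Let $L^\dagger$ be a right inverse of $L$. For $\delta>0$, put
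$$\zeta^*(t)=\mathbf 1+\delta t\gamma+\delta^2L^\dagger v(t),\qquad z^*=\delta^2z_v.$$
Then $y^*=(\zeta^*,z^*)$ starts at $b$ and has negative cost. It satisfies the second equation in (3.3), because $L\zeta^*=\delta^2v$. Its threshold vector is $h^*=h^0+O(\delta)$, uniformly in time. Thus
$$\omega:=\Gamma(h^*)^{-1}\dot\zeta^*=\delta\mathbf 1+O(\delta^2).$$
Fix $\delta$ so small that $h^*>0$, $\omega\ge0$, and $\omega_0:=1-\sum_{j=1}^M\omega_j\ge0$. With $\ell_0=0$ and $\ell_j=j+\frac12$ for $j\ge1$, we obtain
$$\dot y^*=\sum_{j=0}^M\omega_j(t)\,(b\ell_j-Hy^*)_+.$$

(3) We now apply the classical chattering construction [19]. Split each cell $I$ of a uniform time grid into intervals of lengths $\int_I\omega_j\,dt$, and apply the load $\ell_j$ on the $j$th interval. On each cell, the resulting equation and the equation for $y^*$ have the same increment when the state is frozen. By the discrete Gronwall inequality, the solutions starting at $b$ converge uniformly to $y^*$ as the grid is refined. Hence some bounded load $\ell$ gives negative cost from the initial value $b$.

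Finally, replace $\ell$ by $1/\tau$ on $(0,\tau)$ and start from $0$. On this interval the state stays bounded as $\tau\searrow0$, and $\dot y=b/\tau+O(1)$ because $b\ge0$. Thus $y(\tau)=b+O(\tau)$. By continuous dependence the cost changes by $O(\tau)$, so it stays negative for small $\tau$. ∎

For the converse implication in the main result we use the stationarity residual
$$\operatorname{res}(y_d):=\sup\Big\{\int_0^Ty_d\cdot y_\ell\,dt:\ \|\ell\|_{L^\infty}\le1\Big\}\ge0.$$
By homogeneity and density, it vanishes if and only if (3.1) holds.

**Lemma 3.4.** *For any rational $H$ and $b$, the function $\operatorname{res}$ has a computable Lipschitz bound. At rational targets it can be evaluated by an algorithm to any requested accuracy.*

*Proof.* See Appendix A. ∎

**Theorem 3.5** (characterization of compact stationarity regions). *Let $k\in\mathbb N$ and let $T>0$ be rational. There are $N\in\mathbb N$, a symmetric positive definite $H\in\mathbb Q^{N\times N}$, and $b\in\{0,1\}^N$ such that the following are equivalent for every compact set $\mathcal C\subset\mathbb R^k$:*

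(a) *$\mathcal C$ is convex and effectively closed.*

(b) *There is a rational affine map $y_d:\mathbb R^k\to\mathbb R^N$ with*
$$\mathcal C=\{\theta\in\mathbb R^k:\ \ell=0\text{ is B-stationary for }(*)\text{ with target }y_d(\theta)\}.$$

*The map $y_d$ can be computed from a description of $\mathcal C$. The implication* (b) $\Rightarrow$ (a) *holds for all rational $H$ and $b$.*

*Proof.* Take $(-H,b,c_2)$ from Lemma 3.3. Given (a), take $\iota$ from Lemma 2.2 and put $y_d=-c_2\circ\iota$. By Lemma 3.1, the zero load is B-stationary for $y_d(\theta)$ exactly when $\iota(\theta)\in\mathcal U$, that is, when $\theta\in\mathcal C$.

Conversely, assume (b). By (3.1), $\mathcal C$ is defined by affine inequalities and is therefore convex. Using Lemma 3.4, run through all rational boxes and all accuracies. List a box whenever a computed lower bound for $\operatorname{res}\circ y_d$ at its center exceeds the Lipschitz bound of this function times the diameter of the box. The union of the listed boxes is $\{\operatorname{res}\circ y_d>0\}=\mathbb R^k\setminus\mathcal C$. ∎

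**Corollary 3.6** (undecidability). *Fix the system given by Theorem 3.5 for $k=1$.*

1. *From any Turing machine one can compute a rational target for which $0$ is B-stationary if and only if the machine never halts. The set of rational targets for which $0$ is B-stationary is therefore not r.e., and in particular not decidable.*
2. *There are a rational affine family $y_d(\theta)$ and a noncomputable number $\theta^*\in(0,1)$ such that $0$ is B-stationary if and only if $0\le\theta\le\theta^*$.*
3. *For this family, there is no computable sequence of positive rationals $\delta_n$ such that, for all $n\in\mathbb N$ and $\theta\in[0,1]$,*
$$\operatorname{res}(y_d(\theta))\le\delta_n\quad\Longrightarrow\quad\theta\le\theta^*+1/n.$$

*Assertions 1 and 2 also hold with "locally optimal" or "globally optimal" in place of "B-stationary."*

*Proof.* 1. Let $\mathcal C$ be empty if the machine halts, and $\mathcal C=\{0\}$ otherwise. To obtain a description, list intervals exhausting $\mathbb R\setminus\{0\}$ while simulating the machine, and add $(-1,1)$ if it halts. Apply Theorem 3.5 and use the target $y_d(0)$. The claim follows because the nonhalting machines do not form an r.e. set.

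2. Following Specker [17], take an undecidable r.e. set $W\subset\mathbb N$ and put $\theta^*=1-\sum_{i\in W}4^{-i}$. Listing $W$ produces rational upper bounds decreasing to $\theta^*$, so $[0,\theta^*]$ is effectively closed. The number $\theta^*$ is not computable. Indeed, once membership of $1,\dots,i-1$ in $W$ is known, the remaining sum is at least $4^{-i}$ if $i\in W$ and at most $4^{-i}/3$ otherwise. Approximations of $\theta^*$ would thus decide $W$.

3. Suppose such a sequence exists. Evaluate the residual at $\theta=0,1/n,\dots,1$ with error at most $\delta_n/2$. Choose the largest grid point whose computed value is at most $\delta_n/2$. Every grid point in $[0,\theta^*]$ qualifies, and every qualifying point is at most $\theta^*+1/n$. This computes $\theta^*$ to within $1/n$, a contradiction.

The last statement follows from Lemma 3.1. ∎

*Remark 3.7* (no certificates). Suppose an algorithm checks finite certificates of B-stationarity for this system and never accepts a false claim. The targets that have an accepted certificate form an r.e. set. By Corollary 3.6.1, there is a rational target for which $0$ is globally optimal but has no certificate. This applies, for example, to formal proofs in any sound, recursively axiomatized theory. Abstract reformulations of B-stationarity are not excluded, but none can be effectively verified in all the cases where it holds.

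*Remark 3.8* (the constraint qualification). Problem $(*)$ belongs to the class in [2], with $f=\max(\cdot,0)$, $\Phi(y,u)=bu-Hy$, and $\Psi(y,u)=u$. The first density hypothesis holds and the dense range condition fails. If $b\ell$ is replaced by $Bv$ with $B$ surjective, that condition holds too. Then $\dot y$ can be any nonnegative $L^2$-function, and (3.1) reduces to the componentwise inequality $y_d\le0$.

## 4. Application to a damage model with finitely many actuators.

We now keep the dense range condition and drop the density of the control space. The state equation is the viscous two-field damage model [2, (4.4)],
$$
\begin{aligned}
\dot d&=\tfrac1\epsilon\max\big(\beta(\varphi-d)-r,0\big)\quad\text{in }L^2(\Omega),\qquad d(0)=0,\\
-\alpha\Delta\varphi+\beta\varphi&=\beta d+\ell\quad\text{in }H^1(\Omega)^*,
\end{aligned}\tag{4.1}
$$
where $\Delta$ is the Neumann Laplacian.

*Assumption 4.1.* The set $\Omega$ is a bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$, and $\alpha,\beta,\epsilon,r,T$ are positive rational numbers.

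By [2, Lemma 4.1], each $\ell\in L^2(0,T;L^2(\Omega))$ determines a unique solution $(d,\varphi)\in H^1(0,T;L^2(\Omega))\times L^2(0,T;H^1(\Omega))$. For a closed subspace $V\subset L^2(\Omega)$ containing the constants, consider
$$
(\mathrm Q_V)\qquad\min_{\ell\in L^2(0,T;V)}\ \tfrac12\|d-d_{\rm des}\|^2+\tfrac12\|\varphi-\varphi_{\rm des}\|^2+\tfrac12\|\ell-r\|^2\quad\text{s.t. (4.1)},
$$
with norms in $L^2((0,T)\times\Omega)$. We examine the constant load $\bar\ell=r$. Its state is $(0,r/\beta)$, so the body is at the onset of damage.

Put $\phi=\varphi-r/\beta$, $h=(\ell-r)/\beta$, $\kappa=\beta/\epsilon$, $\mathcal L=I-(\alpha/\beta)\Delta$, and $K=\mathcal L^{-1}$. Then (4.1) becomes
$$\dot d=\kappa(\phi-d)_+,\qquad d(0)=0,\qquad\phi=K(d+h). \tag{4.2}$$
This system is positively homogeneous. As in Lemma 3.1, B-stationarity, local optimality, and global optimality of $\bar\ell$ are each equivalent to
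$$\mathcal D(h):=-\int_0^T\!\!\int_\Omega d_{\rm des}\,d+(\varphi_{\rm des}-r/\beta)\,\phi\;dx\,dt\ge0\qquad\forall h\in L^2(0,T;V). \tag{4.3}$$
The operator $K$ preserves positivity, constants, and integrals. In particular, $\|Kf\|_{L^1}\le\|f\|_{L^1}$.

To construct $V$, take $(A,B,c)$ from Theorem 2.7. Choose an open cube $Q\subset\Omega$ and disjoint closed cubes $Q_1,\dots,Q_n\subset Q$, all axis-parallel with rational vertices. Put $O=Q\setminus\bigcup_iQ_i$. If $Q_i=\prod_l[a_l,b_l]$, let
$$\psi_i(x)=\prod_l(x_l-a_l)^3(b_l-x_l)^3\quad\text{on }Q_i,\qquad\psi_i=0\quad\text{elsewhere},$$
rescaled by a rational factor so that $\int_\Omega\psi_i=1$. These functions are nonnegative and of class $C^2$. Write $\eta\cdot\psi=\sum_i\eta_i\psi_i$. We define $V$ as the range of the linear map
$$\mathbb R^{1+n+m}\ni(\eta_0,\eta,v)\mapsto h=\eta_0+\big(\eta+\kappa^{-1}(A\eta+Bv)\big)\cdot\mathcal L\psi-\eta\cdot\psi. \tag{4.4}$$
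Every $h\in L^2(0,T;V)$ has the form (4.4) with coefficients in $L^2(0,T)$.

The loads (4.4) can make the damage in the cubes follow the ODE (2.1). The next two lemmas show that any deviation from this behavior can be detected in $O$.

**Lemma 4.2.** *The restrictions of $1,K\psi_1,\dots,K\psi_n$ to $O$ are linearly independent.*

*Proof.* Suppose $u=\gamma_0+\sum_i\gamma_iK\psi_i$ vanishes on $O$. Since $\mathcal Lu=\gamma_0+\gamma\cdot\psi$, we get $\gamma_0=0$. The function $f(x)=\exp(\sqrt{\beta/\alpha}\,x_1)$ satisfies $f-(\alpha/\beta)\Delta f=0$ pointwise. Take $\zeta\in C_c^\infty(O\cup Q_i)$ equal to one near $Q_i$. Then $\mathcal L(\zeta f)$ is supported in $O$, and
$$\gamma_i\int_\Omega\psi_if\,dx=\int_\Omega u\,\mathcal L(\zeta f)\,dx=0.$$
The integral on the left is positive, so $\gamma_i=0$. ∎

**Lemma 4.3.** *Let $h$ be given by (4.4), let $(d,\phi)$ solve (4.2), and put*
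$$\Sigma(h):=\int_0^T\!\!\int_O2(\kappa^{-1}+T)\,d-(T-t)\,\phi\;dx\,dt.$$
*There is a constant $C_2>0$, independent of $(\eta_0,\eta,v)$, such that*
$$\int_0^T\|d-z_v\cdot\psi\|_{L^1(\Omega)}\,dt\le C_2\,\Sigma(h). \tag{4.5}$$
*If $\eta_0=0$ and $\eta=z_v$, then $d=z_v\cdot\psi$ and $\Sigma(h)=0$.*

*Proof.* Put $e=d-\eta\cdot\psi$. From (4.2) and (4.4),
$$
\begin{aligned}
\phi&=\eta_0+\big(\eta+\kappa^{-1}(A\eta+Bv)\big)\cdot\psi+Ke,\\
\dot d&=\big((A\eta+Bv)\cdot\psi+\kappa(\eta_0+Ke-e)\big)_+.
\end{aligned}\tag{4.6}
$$
The $\psi_i$ are nonnegative with disjoint supports, so $\dot z_v\cdot\psi=((Az_v+Bv)\cdot\psi)_+$. Define
$$\delta(t)=\|d(t)-z_v(t)\cdot\psi\|_{L^1(\Omega)},\qquad\mu(t)=|\eta_0(t)|+|\eta(t)-z_v(t)|.$$
Since $\|e\|_{L^1}\le\delta+\mu$, subtracting the two differential equations gives
$$\delta(t)\le C\int_0^t(\delta+\mu)\,dt'. \tag{4.7}$$
On $O$, the first identity in (4.6) reads
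$$\phi=\eta_0+(z_v-\eta)\cdot K\psi+K(d-z_v\cdot\psi). \tag{4.8}$$
If $\mu=0$, then (4.7) gives $\delta=0$. Hence $d=\phi=0$ on $O$, which proves the last assertion.

In general, Lemma 4.2 and (4.8) imply $\mu\le C(\|\phi\|_{L^1(O)}+\delta)$. Inserting this into (4.7) and applying Gronwall's inequality, we get
$$\delta(t)\le C_2\int_0^t\|\phi(t')\|_{L^1(O)}\,dt'. \tag{4.9}$$
The damage is nonnegative and nondecreasing, and (4.2) gives $\phi_+\le\kappa^{-1}\dot d+d$. Using $|\phi|=2\phi_+-\phi$, we conclude that
$$\int_0^t|\phi|\,dt'\le2(\kappa^{-1}+T)\,d(t)-\int_0^t\phi\,dt'\quad\text{a.e. in }\Omega.$$
Integration over $(0,T)\times O$, together with (4.9), yields (4.5). ∎

**Theorem 4.4** (universality for the viscous damage model). *Let Assumption 4.1 hold and let $k\in\mathbb N$. There are a finite-dimensional space $V$ and a function $\varphi_{\rm des}$ with the following property. For every effectively closed compact convex set $\mathcal C\subset\mathbb R^k$ there is an affine family $d_{\rm des}(\theta)$ such that*
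$$\mathcal C=\{\theta\in\mathbb R^k:\ \bar\ell=r\text{ is B-stationary for }(\mathrm Q_V)\text{ with target }d_{\rm des}(\theta)\}.$$
*On a fixed partition of $\Omega$ determined by finitely many rational cubes, $\varphi_{\rm des}$ and a spanning set of $V$ are piecewise polynomial with rational coefficients. The target $d_{\rm des}(\theta)$ is independent of time and piecewise constant. Its values are rational affine functions of $\theta$ that can be computed from a description of $\mathcal C$.*

*In particular, assertions 1 and 2 of Corollary 3.6 hold for $\bar\ell=r$ in $(\mathrm Q_V)$, with one fixed $V$.*

*Proof.* Take $V$ from (4.4). Choose an integer $M_5$ with $M_5\ge C_2|c(\vartheta)|$ for all $\vartheta\in\mathcal U$. With $\chi$ denoting characteristic functions, set
$$\varphi_{\rm des}=\frac r\beta+M_5(T-t)\chi_O,\qquad d_{\rm des}=-\sum_ic_i(\vartheta)\chi_{Q_i}-2M_5(\kappa^{-1}+T)\chi_O,$$
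where $c_i(\vartheta)$ is the $i$th component of $c(\vartheta)$. The directional derivative in (4.3) becomes
$$\mathcal D(h)=\int_0^T\sum_ic_i(\vartheta)\int_{Q_i}d\,dx\,dt+M_5\Sigma(h).$$
If $\vartheta\in\mathcal U$, then (4.5) and $\int\psi_i=1$ give $\mathcal D(h)\ge\int_0^Tc(\vartheta)\cdot z_v\,dt\ge0$.

If $\vartheta\notin\mathcal U$, choose $v$ with $\int_0^Tc(\vartheta)\cdot z_v\,dt<0$, and take $\eta_0=0$, $\eta=z_v$. By Lemma 4.3, $\mathcal D(h)$ equals this negative number.

Thus (4.3) holds exactly when $\vartheta\in\mathcal U$. It remains to substitute $\vartheta=\iota(\theta)$ from Lemma 2.2. The proofs of Corollary 3.6.1–2 then apply unchanged. ∎

**Discussion. Comparison with the strong stationarity system.** For $V=L^2(\Omega)$, B-stationarity is equivalent to the system [2, (4.19)]; see [2, Thms. 4.5 and 4.7]. At $\bar\ell=r$ that system can be solved explicitly. Its elliptic adjoint state vanishes, and the remaining conditions are
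$$\lambda=\frac{\varphi_{\rm des}-r/\beta}{\beta},\qquad\xi(t)=-\int_t^T(d_{\rm des}+\beta\lambda)\,dt',\qquad0\le\lambda\le\frac\xi\epsilon\quad\text{a.e.}$$
For rational piecewise polynomial targets these are finitely many polynomial inequalities on cells. When the cells are semialgebraic and rationally defined, Tarski's theorem [18] decides them, and the stationarity region of an affine family is semialgebraic. Theorem 4.4 concerns the same equation, the same load $\bar\ell$, and the same type of objective. Restricting the load profiles alone changes a decidable condition into one that can describe every effectively closed compact convex set.

*Remark 4.5* (discretization). The obstruction also affects numerical approximation. Suppose an algorithm produces rational approximations $\theta_n$ of the threshold $\theta^*$ in Corollary 3.6.2, for instance from discretizations with $n$ time steps. No estimate $|\theta_n-\theta^*|\le C\delta_n$ can hold with a computable rational sequence $\delta_n\to0$, since it would make $\theta^*$ computable. This excludes algebraic and logarithmic rates. By Lemma 3.4, the residual in $(*)$ can still be approximated to any accuracy.

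## Appendix A. Computability of the residual (section 3).

*Proof of Lemma 3.4.* All constants below can be computed from $H$, $b$, and $T$. For $|\ell|\le1$, Gronwall's inequality bounds $y_\ell$ and $\dot y_\ell$ uniformly. This gives the Lipschitz bound for $\operatorname{res}$.

Let $t_i=iT/n$, and let $\ell^*$ be obtained by rearranging $\ell$ in nondecreasing order on each interval $(t_i,t_{i+1})$. Both $y=y_\ell$ and $y=y_{\ell^*}$ satisfy
$$y(t_{i+1})=y(t_i)+\int_{t_i}^{t_{i+1}}\big(b\ell(t)-Hy(t_i)\big)_+dt+O(n^{-2}),$$
because rearrangement does not change the integral. The discrete Gronwall inequality gives $\|y_\ell-y_{\ell^*}\|_{L^\infty}\le C/n$.

Divide each interval into $n$ equal parts. On each part, replace $\ell^*$ by its midpoint value, rounded to $n^{-1}\mathbb Z\cap[-1,1]$. By monotonicity, this changes the load by at most $3T/n$ in $L^1$. Hence $\operatorname{res}(y_d)$ differs by at most $C|y_d|/n$ from a maximum over an explicit finite set of rational step functions. For each of these, Euler's method evaluates $\int_0^Ty_d\cdot y_\ell\,dt$ with a computable error bound. ∎
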